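\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Ub}{U_{\mathrm{boot}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{The exact price of data-driven pointwise confidence estimation\\ for non-linear predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

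\begin{document}
\maketitle

\begin{abstract}
We consider fixed-design regression with $n$ Gaussian responses and ask how well one sample can bound the deviation of a prediction from its own median.
The training algorithm and the noise level $\sigma$ are known, computation is unlimited, and the bias is ignored.
We determine the worst-case answer exactly.
If an upper confidence bound must stay below the $(1-e^{-K})$-quantile of the prediction, and training adds label noise of standard deviation $\tau\ge0$, then the best coverage that can be guaranteed is $\Phi\big(\sqrt{2\tau^2K/\sigma^2+2K^2/n}\big)+o(1)$ as $K\to\infty$.
In particular, without added noise the normal critical value $z$ has to be replaced by $(2nz^2)^{1/4}$.
The coverage limit is reached by $\ell^2$-regularized least squares with a well-specified two-layer diagonal linear network, at any local minimizer.
It is matched, for every algorithm, by a parametric bootstrap with a particular small perturbation scale.
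Finally, we give a non-asymptotic and fully empirical bound of optimal order for the expected prediction.
It needs no regularity of the algorithm, and its cost is free of $n$ once $\tau$ is of order $\sigma$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A predictor trained on noisy responses would have given a different value at a test input $x$ had the noise come out differently.
An error bar should say how different, using the one sample at hand.
In linear regression this is easy: the prediction is Gaussian, its standard deviation is a known weighted norm of $x$, and multiplying by a normal quantile gives an exact answer.

For a non-linear predictor $f(x;\hat\theta)$ one usually starts from the decomposition
\[
|f(x;\hat\theta)-f(x;\theta^\star)|\le
\underbrace{|f(x;\hat\theta)-m|}_{\text{Point variance}}
+\underbrace{|m-f(x;\theta^\star)|}_{\text{Bias}},
\]
where $m$ is the mean or the median of the prediction.
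The bias is a familiar obstacle to confidence estimation \citep{li1989,low1997,cai2004}.
Many methods therefore set it aside and aim at the first term \citep{efron1994,mentch2016}.

\citet{kuzborskij2025} take this route for $\ell^2$-regularized non-linear least squares, and we borrow the name \emph{point variance} from them.
The leading term of their bound is of order
\begin{equation}
\label{eq:ka}
\sigma\sqrt{\frac{\ln(1/\delta)}{n}\,\E\|\nabla_\theta f(x;\hat\theta)\|^2_{M(\hat\theta)}}\,,
\end{equation}
where $M$ is built from the inverse Hessian of the objective.
The remaining terms involve the sub-gamma parameters of this weighted norm.
Both the expectation and those parameters depend on the unknown regression function, and in their experiments the parameters are set to one.
This leaves a basic question: \emph{can the point variance be bounded from the data alone, at roughly its true size?}

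One might expect so, since the algorithm and the noise distribution are known and the algorithm can be rerun at will.
The hardness results of \citet{kim2023} and \citet{luo2024a,luo2024b} do not decide the question.
They concern arbitrary data distributions and an analyst who sees the algorithm only as a black box.

\paragraph{Our contributions}
We show that the answer is negative even when the algorithm is fully known, and we find exactly what can be achieved instead.
We allow training to add Gaussian noise of standard deviation $\tau\ge0$ to the responses, so that $\tau=0$ is the original problem.
Consider upper confidence bounds for the median prediction that, with high probability, do not exceed the $(1-e^{-K})$-quantile of the prediction.
Theorem~\ref{thm:main} shows that the best coverage available for all algorithms is
\begin{equation}
\label{eq:law}
\Phi\left(\sqrt{\frac{2\tau^2K}{\sigma^2}+\frac{2K^2}{n}}\right)+o(1)
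\qquad\text{as}\qquad K\to\infty .
\end{equation}
Thus, for $\tau=0$ and $K=o(\sqrt n)$, nothing improves on the coverage $1/2$ of an error bar of width zero.
Measured in units of the true Gaussian tail scale of the prediction, a valid error bar must in the worst case have length $(2nz^2)^{1/4}$ rather than $z$ (Corollary~\ref{cor:critical}).

The coverage limit is reached within the setting of \citet{kuzborskij2025}, by a two-layer network with weight decay that is equivalent to the Lasso.
So it is not caused by bad local minima.
The proof hides a random code inside the training problem.
The matching procedure is a parametric bootstrap whose analysis rests on an isoperimetric inequality between two Gaussian measures of different variances.

Formula \eqref{eq:law} also identifies a remedy.
Added noise starts to help at $\tau\approx\sigma n^{-1/4}$, and beyond that point it reduces the factor $n^{1/4}$ to $\sigma/\tau$.
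Theorem~\ref{thm:mean} gives a non-asymptotic version of this trade-off for the expected prediction.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Definitions}
We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $\gamma_\rho$ for the measure $\cN(0,\rho^2I)$.
We use the Gaussian isoperimetric inequality \citep{sudakov1974,borell1975}: in any dimension, for a Borel set $G$ and $r\ge0$,
\begin{equation}
\label{eq:iso}
\gamma_1\{y:\dist(y,G)\le r\}\ge\Phi\big(\Phi^{-1}(\gamma_1(G))+r\big).
\end{equation}

\subsection{Setting}
The training inputs $x_1,\dots,x_n$ and the test input $x$ are fixed.
The vector of responses is
\[
Y=\mu+\sigma Z,\qquad Z\sim\cN(0,I_n),
\]
where $\sigma>0$ is known and $\mu=(f(x_i;\theta^\star))_{i\le n}$ is an unknown element of $\R^n$.
An \emph{algorithm} is a measurable map $F:\R^n\to\R$ from the responses to the prediction at $x$.
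A randomized optimizer is covered by fixing its seed.
The main example is $F(y)=f(x;\hat\theta(y))$, where $\hat\theta(y)$ is a measurably chosen local minimizer of
\[
L_\lambda(\theta)=\frac1{2n}\sum_{i=1}^n(f(x_i;\theta)-y_i)^2+\frac\lambda2\|\theta\|^2 .
\]
In this case the matrix in \eqref{eq:ka} is
$M=(\nabla^2L_\lambda)^{-1}\big(\frac1n\sum_i\nabla_\theta f(x_i;\theta)\nabla_\theta f(x_i;\theta)^\top\big)(\nabla^2L_\lambda)^{-1}$, and $\|w\|_M^2=w^\top Mw$.
Our hard instance will be the two-layer diagonal linear network
\begin{equation}
\label{eq:net}
f(x;\theta)=\sum_{j=1}^d a_jb_jx^{(j)},\qquad\theta=(a,b)\in\R^{2d},\quad x=(x^{(1)},\dots,x^{(d)}).
\end{equation}

The \emph{prediction} is $T=F(Y+\tau W)$, where $W\sim\cN(0,I_n)$ is independent of $Y$.
Its quantiles are $q_\mu(p)=\inf\{t:\P_\mu\{T\le t\}\ge p\}$ and its median is $m_\mu=q_\mu(1/2)$.
A \emph{bound} $U$ is a measurable function of $Y$ and of independent randomness, which may include $W$.
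It may depend on $F$, $\sigma$ and $\tau$ in any way.
Every data-driven error bar $\hat r$ for $|T-m_\mu|$ gives such a bound, namely $U=T+\hat r$.

\begin{definition}[Coverage and tightness]
The coverage of $U$ is $\inf_\mu\P_\mu\{U\ge m_\mu\}$.
The bound $U$ is $(K,\beta)$-tight if
\[
\P_\mu\{U>q_\mu(1-e^{-K})\}\le\beta\qquad\text{for every }\mu\in\R^n .
\]
\end{definition}

A tight bound is at least as good as every concentration inequality for $T$ that holds at the true $\mu$, once $\ln(1/\delta)$ is replaced by $K$.
For a linear algorithm, any fixed coverage below one and any fixed $\beta>0$ can be reached with a constant $K$.

\section{Main results}
\label{sec:results}

Given $K$, draw independent $W_1,W_2,\ldots\sim\cN(0,I_n)$ and set
\begin{equation}
\label{eq:boot}
\Ub=\max_{j\le R}F(Y+sW_j),\qquad s^2=\tau^2+\frac{2\sigma^2K}{n},\qquad R=\lceil e^K/K\rceil .
\end{equation}
This is a parametric bootstrap whose perturbations are much smaller than the noise.
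Our main result, proved in Section~\ref{sec:proofs}, says that its worst-case coverage cannot be improved.

\begin{theorem}
\label{thm:main}
Let $n\to\infty$, and let $K=K_n\to\infty$ and $\tau=\tau_n\ge0$ be such that
\[
z_n=\sqrt{\frac{2\tau^2K}{\sigma^2}+\frac{2K^2}{n}}
\]
stays bounded.
\begin{enumerate}
\item[(a)] For large $n$ and every algorithm, $\Ub$ is $(K,\beta_n)$-tight with $\beta_n=e^{z_n^2}\sqrt{2/K}\to0$.
Its coverage is at least $\Phi(z_n)-o(1)$, uniformly over algorithms.
\item[(b)] For any $\lambda=\lambda_n>0$ there are training inputs and a test input for the network \eqref{eq:net} with the following properties.
Every $\mu\in\R^n$ is realized by some $\theta^\star$.
Whichever local minimizer of $L_\lambda$ the algorithm returns, every $(K,\beta)$-tight bound has coverage at most $\Phi(z_n)+\beta+o(1)$.
\end{enumerate}
\end{theorem}

Part (a) allows the minimizer to jump as the responses vary, which arguments that differentiate $\hat\theta$ in the noise do not.
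Taking also the minimum in \eqref{eq:boot} gives a two-sided interval with coverage at least $2\Phi(z_n)-1-o(1)$.
We now discuss what the theorem says in several situations.
Details are in Appendix~\ref{app:details}.

\paragraph{Sanity check for ridge regression}
Here $F$ is linear and $\|\nabla F\|=\|x\|_M/\sqrt n$.
The maximum of $R$ standard normal variables is $(1+o_P(1))\sqrt{2K}$, and $\sigma^2z_n^2\le2Ks^2\le2\sigma^2z_n^2$.
Hence
\[
\Ub\le F(Y)+(\sqrt2+o_P(1))\,z_n\,\frac{\sigma\|x\|_M}{\sqrt n}.
\]
The procedure recovers the classical weighted-norm bound within a factor $\sqrt2$, without being told that the algorithm is linear.

\paragraph{The critical value}
To express the theorem in terms of width, let $v_\mu$ be the infimum of all $v>0$ such that $\P_\mu\{T>m_\mu+t\}\le e^{-t^2/(2v^2)}$ for every $t>0$.
For a linear algorithm this is the standard deviation of $T$.
Fix $\delta\in(0,1/2)$.
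Call a sequence $(c_n')$ \emph{attainable} if every sequence of algorithms admits bounds that have coverage at least $1-\delta$ for large $n$ and satisfy $\sup_\mu\P_\mu\{U>m_\mu+c_n'v_\mu\}\to0$.

\begin{corollary}
\label{cor:critical}
Let $z=\Phi^{-1}(1-\delta)$ and $\tau_n\to0$, and let $c_n>0$ solve
\[
\frac{\tau_n^2}{\sigma^2}\,c_n^2+\frac{c_n^4}{2n}=z^2 .
\]
For every $\ve\in(0,1)$, the sequence $(1+\ve)c_n$ is attainable and $(1-\ve)c_n$ is not.
\end{corollary}

For $\tau=0$ we get $c_n=(2nz^2)^{1/4}$, and for $\tau\gg\sigma n^{-1/4}$ we get $c_n\sim z\sigma/\tau$.

\paragraph{Relationship to the weighted norm}
Compared with \eqref{eq:ka} alone, the loss is exponential.
Take $\tau=0$ and $K=\sqrt{n/2}$.
There is a smooth least-squares problem with a strongly convex objective for which the following holds.
If $U$ satisfies $\P_\mu\{U\ge\E_\mu T\}\ge1-\delta$ for all $\mu$, then at some $\mu$
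\begin{equation}
\label{eq:wn}
\P_\mu\{T\ne0\}\le e^{-K},\qquad
\frac{\sigma^2}{n}\E_\mu\|\nabla_\theta f(x;\hat\theta)\|_{M(\hat\theta)}^2\le36ne^{-K},\qquad
\P_\mu\{U>\tfrac12\}\ge1-7\delta-o(1).
\end{equation}
So no data-driven bound can track \eqref{eq:ka} within a factor $e^{o(\sqrt n)}$ in general.
This does not contradict the inequality of \citet{kuzborskij2025}.
It shows that their sub-gamma terms cannot be treated as a negligible remainder.

\paragraph{A small example}
The mechanism can already be seen for soft thresholding.
Let $\sigma=1$ and $\tau=0$.
In \eqref{eq:net}, take the standard basis $e_1,\dots,e_n$ as training inputs, $x=(1,\dots,1)$, and $n\lambda=\sqrt{2\ln n}+\ve$ for a fixed $\ve>0$.
At $\mu=0$ the prediction vanishes except with probability $e^{-\ve\sqrt{2\ln n}}$.
At $\mu=(n\lambda+\ve)e_j$ its median is positive.
However, with probability about $\Phi(-2\ve)$ the spike falls below the largest noise coordinates, and then the data look like a sample from $\mu=0$.
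Even here, no constant $K$ suffices.

The proof of Theorem~\ref{thm:main}(b) replaces the $n$ spikes by a random code.
The resulting network has a very large input dimension.
We do not know whether a network of polynomial size can force a polynomial loss, and we make no claim about typical networks.

\paragraph{Other noise distributions}
The obstruction is not special to Gaussian noise.
Let $\tau=0$ and let the noise coordinates be i.i.d.\ with a density $g_1$ such that $\nu=\Var(\ln g_1(Z_1))\in(0,\infty)$.
If $K\to\infty$ and $K=O(\sqrt n)$, then for some algorithm every $(K,\beta)$-tight bound has coverage at most $\Phi(K/\sqrt{n\nu})+\beta+o(1)$.
Gaussian noise has $\nu=1/2$, which explains the term $2K^2/n$.
We prove attainability only in the Gaussian case.

\paragraph{A non-asymptotic bound for the expected prediction}
The centre used by \citet{kuzborskij2025} is the mean.
For it we use the Chernoff bound of the bootstrap distribution.

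\begin{theorem}
\label{thm:mean}
Let $n\ge1$, $\tau\ge0$, $\delta\in(0,1)$ and $\ell=\ln(1/\delta)$. Define
\[
s^2=\tau^2+\sigma^2\min\Big\{\frac14,\sqrt{\frac\ell n}\Big\},\qquad
\kappa=\frac{\sigma^2(1+\sqrt{6\ell})^2}{2s^2},\qquad
U=\inf_{\alpha>0}\frac{\kappa+\ln\E[e^{\alpha F(Y+sW)}\mid Y]}{\alpha}.
\]
For every algorithm and every $\mu$ with $\E_\mu|T|<\infty$, we have $\P_\mu\{U<\E_\mu T\}\le\delta$.
If in addition $\ln\E_\mu e^{\alpha(T-\E_\mu T)}\le\alpha^2v^2/2$ for some $v>0$ and all $\alpha>0$, then
\[
\P_\mu\big\{U>\E_\mu T+v\sqrt{2\kappa+6\ell}\big\}\le\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:mean}.
The bound does not use $v$, and its validity does not require such a $v$ to exist.
For $\delta\le1/4$, the factor multiplying $v$ is of order
\[
\sqrt\ell+\min\Big\{\frac\sigma\tau\sqrt\ell,\ (n\ell)^{1/4}\Big\}.
\]
For fixed $\delta\le1/4$ and $\tau_n\to0$ this is the order of $c_n$, and no bound achieves the same two guarantees with the factor $c_n/15$ when $n$ is large.

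\subsection{Efficient computation with added noise}
The bound $\Ub$ uses at most $e^K\le\exp(z_n^2\sigma^2/(2\tau^2))$ retrainings.
This number is polynomial in $n$ as soon as $\tau$ is of order $\sigma/\sqrt{\ln n}$.

For larger $\tau$ one can take $s=\tau$ and any $R$, and apply a known inequality.
Suppose that $R$ jointly Gaussian standard vectors have all cross-covariances equal to the same non-negative multiple of $I$.
Among sets of a given Gaussian measure, a half-space is then the most likely to contain all of them \citep{borell1985,isaksson2012}.
Applied to $\{F<m_\mu\}$, this gives
\[
\P_\mu\Big\{\max_{j\le R}F(Y+\tau W_j)<m_\mu\Big\}\le\E\big[\Phi(\sigma N/\tau)^R\big],\qquad N\sim\cN(0,1).
\]
At $\tau=\sigma$ the right-hand side is $1/(R+1)$, so $19$ retrainings give $95\%$ coverage for every algorithm and every $n$.
Note that adding noise changes the predictor, and with it the bias.

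\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proofs}

In the proofs we measure responses in units of $\sigma$, so that $\sigma=1$.
For part (b) we establish a more general statement, which does not refer to any notion of tightness.

\begin{theorem}
\label{thm:hard}
Under the assumptions of Theorem~\ref{thm:main}, for large $n$ there are an algorithm $F$ and non-empty sets $\cS_0,\cS_1\subset\R^n$ such that
\[
\P_\mu\{T\ne0\}\le e^{-K}\quad(\mu\in\cS_0),\qquad
\P_\mu\{T\ge1\}>\tfrac12\quad(\mu\in\cS_1),
\]
and, uniformly over events $E$ determined by $Y$ and independent randomness,
\begin{equation}
\label{eq:confuse}
\sup_{\mu\in\cS_1}\P_\mu(E)\ge\Phi(-z_n)\inf_{\mu\in\cS_0}\P_\mu(E)-o(1).
\end{equation}
The algorithm can be chosen to be either
\begin{enumerate}
\item[(i)] the prediction of the network \eqref{eq:net} at an arbitrary local minimizer of $L_\lambda$, for inputs that realize every $\mu$; or
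\item[(ii)] a smooth function $F:\R^n\to[0,1]$ with $\|\nabla F\|\le6\sqrt n/\sigma$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main}(b) follows by taking $E=\{U<1\}$.
On $\cS_0$ we have $q_\mu(1-e^{-K})\le0$, so tightness gives $\P_\mu(E)\ge1-\beta$.
On $\cS_1$ we have $m_\mu\ge1$, so $E$ is a failure to cover.
The coverage is therefore at most $1-(1-\beta)\Phi(-z_n)+o(1)$.

\subsection{Hiding a union of balls}
The first lemma places translates of a set $D$ so sparsely that, for most means, the responses almost never hit them.
At the same time, a fixed fraction of the responses generated from the translates' own centres is spread uniformly.
It is a soft covering argument in the sense of \citet{wyner1975} and \citet{han1993}.

\begin{lemma}
\label{lem:cover}
Let $K>2$.
Let $Z,Z',V$ be random vectors in $\R^k$ such that $V$ is independent of $Z$ and $X=V+Z$ has a density $g$.
Let $D\subset\R^k$ be a Borel set of volume $\omega\in(0,\infty)$.
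Suppose that
\[
0\le\tilde g\le\min\{g,\ (K^3e^K\omega)^{-1}\},\qquad\text{and put}\qquad\pi=\int\tilde g .
\]
Then there is a finite set $\cC\subset\R^k$ such that the set
$\cS=\{\mu:\P\{\mu+Z'\in\cC+D\}\le e^{-K}/2\}$
is non-empty and every measurable $\psi:\R^k\to[0,1]$ satisfies
\[
\max_{c\in\cC}\E\psi(c+X)\ge\pi\inf_{\mu\in\cS}\E\psi(\mu+Z)-\frac5K .
\]
\end{lemma}

\begin{proof}
For an integer $N$, let $Q$ be a cube of volume $|Q|=N\omega Ke^K$ and let $u=\ind_Q/|Q|$.
For fixed $y$, the quantity $\|u(\cdot-y)-u\|_1\le2$ tends to zero as $N\to\infty$.
By bounded convergence we can fix $N$ so that
\begin{equation}
\label{eq:boundary}
\E\|u(\cdot-X)-u\|_1\le1/K\qquad\text{and}\qquad\E\|u(\cdot-Z)-u\|_1\le1/K .
\end{equation}
Draw $c_1,\dots,c_N$ independently with density $u$ and let $S(y)=\frac1N\sum_j\tilde g(y-c_j)$.
Then $\E S=\tilde g*u$, and $\|\E S-\pi u\|_1\le1/K$ by \eqref{eq:boundary} and $\tilde g\le g$.
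Moreover,
\[
\Var S(y)\le\frac{\int\tilde g^2}{N|Q|}\le\frac1{N|Q|K^3e^K\omega}=\frac1{K^2|Q|^2},
\]
so $\E\int_Q|S-\E S|\le1/K$.
Fix a realization with $\int_Q|S-\pi u|\le2/K$ and let $\cC=\{c_1,\dots,c_N\}$.
Then
\begin{equation}
\label{eq:cover1}
\max_{c\in\cC}\E\psi(c+X)\ge\int_Q\psi S\ge\pi\int\psi u-\frac2K .
\end{equation}
On the other hand,
$\int\P\{\mu+Z'\in\cC+D\}\,u(\mu)\dd\mu\le N\omega/|Q|=e^{-K}/K$.
By Markov's inequality, $\int_{\cS}u\ge1-2/K>0$.
Using \eqref{eq:boundary} again,
\[
\int\psi u\ge\int\E\psi(\mu+Z)\,u(\mu)\dd\mu-\frac1K\ge\inf_{\mu\in\cS}\E\psi(\mu+Z)-\frac3K .
\]
Substituting into \eqref{eq:cover1} completes the proof.
\end{proof}

We apply this with $k=n-1$, $Z\sim\cN(0,I_k)$, $Z'\sim\cN(0,(1+\tau^2)I_k)$, and $D$ a ball.
When $\tau>0$, the sharp constant requires moving the means away from the centres of the balls.
Accordingly, let $V$ be independent of $Z,Z'$ and uniform on the sphere of radius $r_V$, where
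\[
w=1+\frac{k\tau^2}{K},\qquad r_V^2=\frac{k(w-1)}2 .
\]
Let $r_0$ be the median of $\|V+Z'\|$, and define
\[
r_1=r_0e^{1/k},\qquad r_2=r_0e^{2/k},\qquad r_3=r_2(1+K^3e^K)^{1/k}.
\]

\begin{lemma}
\label{lem:ball}
The set $D=\{y:\|y\|<r_2\}$ and the function $\tilde g(y)=g(y)\ind\{\|y\|\ge r_3\}$ satisfy the assumptions of Lemma~\ref{lem:cover}, with $\pi=\Phi(-z_n)+o(1)$.
Moreover, $r_0^2\ge(1-o(1))k$.
\end{lemma}

\begin{proof}
If $r_V>0$, then $\|V+Z'\|\le r_V$ implies $\ip{V,Z'}\le0$, an event of probability $1/2$.
Hence $r_0\ge r_V$ in all cases.
The density $g$ is radial and proportional to $\E e^{-\|y-V\|^2/2}$.
For $\|y\|\ge r_V$, the map $t\mapsto\|ty-V\|$ is non-decreasing on $[1,\infty)$.
So $g$ is radially non-increasing outside $D$, and $g\ge\sup\tilde g$ on the shell $r_2\le\|y\|\le r_3$.
This shell has volume $K^3e^K\omega$ and $g$ integrates to one, which gives the required bound on $\tilde g$.

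It remains to evaluate $\pi=\P\{\|X\|\ge r_3\}$.
Since $z_n$ is bounded and $K\to\infty$, we have $\tau\to0$ and $K/k\to0$.
Put $\Sigma^2=4r_V^2+2k=2kw$.
By rotation invariance,
\[
\frac{\|X\|^2-r_V^2-k}{\Sigma}\overset{d}{=}\frac{2r_V}{\Sigma}\,Z_1+\frac{\sqrt{2k}}{\Sigma}\cdot\frac{\|Z\|^2-k}{\sqrt{2k}} .
\]
The pair $(Z_1,(\|Z\|^2-k)/\sqrt{2k})$ converges in law to $\cN(0,I_2)$, and the squared coefficients sum to one.
So the left-hand side converges in law to $\cN(0,1)$.
As $\tau\to0$, the same holds for $(\|V+Z'\|^2-r_V^2-k-k\tau^2)/\Sigma$.
Taking medians,
\[
r_0^2=r_V^2+k+k\tau^2+o(\Sigma)=(1+o(1))\,\frac{k(w+1)}2 .
\]
Also $r_3^2=r_0^2\big(1+(1+o(1))2K/k\big)$ and $k\tau^2=K(w-1)$.
Therefore
\[
\frac{r_3^2-r_V^2-k}{\Sigma}
=\frac{K(w-1)+(1+o(1))K(w+1)}{\sqrt{2kw}}+o(1)
=(1+o(1))\sqrt{\frac{2K^2w}{k}}+o(1).
\]
Since $2K^2w/k=2K^2/k+2\tau^2K$, this equals $z_n+o(1)$.
\end{proof}

\subsection{Realizing the union by a network at a local minimum}
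Write $y=(\tilde y,y_n)$ with $\tilde y\in\R^{n-1}$.
The next lemma shows that the trained network can detect an essentially arbitrary set of responses.

\begin{lemma}
\label{lem:net}
Let $A\subset A_+\subset\R^{n-1}$, with $A$ non-empty and compact and $A_+$ open, and let $J,\lambda>0$.
There are $H>0$ and inputs for \eqref{eq:net}, realizing every $\mu$, with the following property.
Whenever $|y_n-H|\le J$, every local minimizer $\hat\theta$ of $L_\lambda$ satisfies
\[
f(x;\hat\theta)\ge1\ \text{ if }\tilde y\in A,\qquad
f(x;\hat\theta)=0\ \text{ and }\ \nabla_\theta f(x;\hat\theta)=0\ \text{ if }\tilde y\notin A_+ .
\]
\end{lemma}

\begin{proof}
\emph{The inputs.}
Let $I=[H-J,H+J]$.
Choose $H\ge J+2n\lambda+1$ so large that $(t/t')A\subset A_+$ for all $t,t'\in I$.
Under $y\mapsto\tilde y/y_n$, the sets $A\times I$ and $A_+^c\times I$ then have disjoint images, the first compact and the second closed.
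This map is a homeomorphism from the open upper unit hemisphere onto $\R^{n-1}$.
Let $\Gamma$ be the compact set of directions $y/\|y\|$ with $y\in A\times I$.
We can thus fix $\eta\in(0,\pi/4)$ such that
\begin{equation}
\label{eq:sep}
\text{every non-zero $y$ within angle $4\eta$ of $\Gamma$ has $y_n>0$ and $y\notin A_+^c\times I$.}
\end{equation}
Take unit vectors $\phi_1,\dots,\phi_d\in\R^n$ with non-negative last coordinates, such that every direction is within angle $\eta$ of some $\pm\phi_j$.
Define the training inputs by $x_i^{(j)}=(\phi_j)_i$.
The $\phi_j$ span $\R^n$, so every $\mu$ is realized.
Call $j$ \emph{marked} if $\phi_j$ is within angle $2\eta$ of $\Gamma$.
Let $x^{(j)}=1$ for marked $j$ and $x^{(j)}=0$ otherwise.

\emph{Local minimizers.}
Let $(a,b)$ be a local minimizer and let $e=y-\sum_ja_jb_j\phi_j$ be its residual.
Stationarity reads $n\lambda a_j=\ip{\phi_j,e}b_j$ and $n\lambda b_j=\ip{\phi_j,e}a_j$.
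Call $j$ \emph{active} if $(a_j,b_j)\ne(0,0)$.
For active $j$ these equations give $a_jb_j\ne0$ and $\ip{\phi_j',e}=n\lambda$, where $\phi'_j=\sign(a_jb_j)\phi_j$.
For inactive $j$, the Hessian block of $(a_j,b_j)$ has diagonal entries $\lambda$ and off-diagonal entries $-\ip{\phi_j,e}/n$.
It is positive semi-definite, so $|\ip{\phi_j,e}|\le n\lambda$.
Consequently
\[
\|e\|\cos\eta\le\max_j|\ip{\phi_j,e}|\le n\lambda .
\]
Every active $\phi_j'$ thus lies in the convex cone of half-angle $\eta$ around $e$.
So does $y=e+\sum_{j\text{ active}}|a_jb_j|\phi_j'$.
Hence every active $\phi_j'$ is within angle $2\eta$ of $y$.
In addition, $\sum_j|a_jb_j|\ge\|y\|-\|e\|\ge H-J-2n\lambda\ge1$.

\emph{The prediction.}
If $y\in A\times I$, every active $\phi'_j$ is within angle $2\eta$ of $\Gamma$.
By \eqref{eq:sep} its last coordinate is positive, so $\phi_j'=\phi_j$ and $j$ is marked.
Thus $f(x;\hat\theta)=\sum_j|a_jb_j|\ge1$.
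If $y\in A_+^c\times I$ and some marked $j$ were active, then $y$ or $-y$ would be within angle $4\eta$ of $\Gamma$, contrary to \eqref{eq:sep}.
So $a_j=b_j=0$ for all marked $j$, and both $f(x;\hat\theta)$ and its gradient vanish.
\end{proof}

\begin{proof}[Completing the proof of Theorem~\ref{thm:hard}]
Take $\cC$ and $\cS$ from Lemmas~\ref{lem:cover} and~\ref{lem:ball}.
Put $A=\cC+\{\|y\|\le r_1\}$ and $A_+=\cC+D$.
Since $r_1>r_0$, there is $\ve>0$ such that $\P\{\|v+Z'\|\le r_1\}=1/2+\ve$ for every $v$ of norm $r_V$.
Choose $J$ so that an $\cN(0,1+\tau^2)$ variable leaves $[-J,J]$ with probability at most $\frac12\min\{\ve,e^{-K}\}$.

For (i), take $H$ and the inputs from Lemma~\ref{lem:net}.
For (ii), take $H=0$ and let $\Delta=r_2-r_1$, so that $\Delta\ge r_0/k\ge1/(2\sqrt n)$ for large $n$.
Clip the function $2-3\dist(\tilde y,A)/\Delta$ to $[0,1]$, and convolve it with a smooth probability density supported in the ball of radius $\Delta/4$.
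The result is smooth and $6\sqrt n$-Lipschitz, equals one when $\tilde y\in A$, and vanishes when $\tilde y\notin A_+$.

In both cases set
\[
\cS_0=\cS\times\{H\},\qquad\cS_1=\{(c+v,H):c\in\cC,\ \|v\|=r_V\}.
\]
Then $\P_\mu\{T\ne0\}\le e^{-K}/2+e^{-K}/2$ on $\cS_0$, and $\P_\mu\{T\ge1\}\ge1/2+\ve/2$ on $\cS_1$.
The last response has the same law under all these means, so $\psi(\tilde y)=\P(E\mid\tilde Y=\tilde y)$ does not depend on the mean.
Lemma~\ref{lem:cover} applied to this $\psi$ gives \eqref{eq:confuse}, because $\E\psi(c+V+Z)$ is an average of $\P_\mu(E)$ over $\mu\in\cS_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
If the responses had variance $1-2K/n$, each bootstrap replicate would have exactly the law of $T$.
The proof compares this noise level with the true one.
We begin with two standard facts.
The second is a form of the dimension-free Harnack inequality of \citet{wang1997}.

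\begin{lemma}
\label{lem:variance}
Let $0\le t\le1/4$ and $\rho^2=1-t$.
In $\R^n$ we have $\int(\mathrm d\gamma_1/\mathrm d\gamma_\rho)^2\dd\gamma_\rho\le e^{nt^2}$.
Consequently, $\int h\dd\gamma_1\le(e^{nt^2}\int h\dd\gamma_\rho)^{1/2}$ for every measurable $h:\R^n\to[0,1]$.
\end{lemma}

\begin{proof}
The first integral equals $(\rho^4/(2\rho^2-1))^{n/2}=(1+t^2/(1-2t))^{n/2}\le e^{nt^2}$.
The second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}
\label{lem:harnack}
Let $A\subset\R^n$ have positive volume and let $u(y)=\P\{y+sW\in A\}$.
Then $\sqrt{2\ln(1/u)}$ is $(1/s)$-Lipschitz.
\end{lemma}

\begin{proof}
Write $u(y)=e^{-a^2/2}$ and $b=\|y-y'\|/s$, and suppose that $0<b<a$.
The likelihood ratio of $\cN(y',s^2I)$ with respect to $\cN(y,s^2I)$ has $L^q$ norm $e^{(q-1)b^2/2}$.
H\"older's inequality with $q=a/b$ gives
$u(y')\le u(y)^{1-1/q}e^{(q-1)b^2/2}=e^{-(a-b)^2/2}$.
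Hence $\sqrt{2\ln(1/u(y'))}\ge a-b$, which is trivial when $b\ge a$.
\end{proof}

The next lemma is the source of the sharp constant.
It uses the fact that the norm of a standard Gaussian vector has variance close to $1/2$, whereas a coordinate has variance one.

\begin{lemma}[Isoperimetry across two noise levels]
\label{lem:two}
Let $n\to\infty$ along a sequence, let $\zeta>0$, and let $\rho_n\in(0,1]$ be such that $h_n=(1-\rho_n)\sqrt n$ is bounded.
Suppose that Borel sets $G_n,B_n\subset\R^n$ satisfy
\[
\liminf\gamma_{\rho_n}(G_n)\ge\tfrac12,\qquad\liminf\gamma_1(B_n)>\Phi(-\zeta).
\]
Then $\dist(G_n,B_n)^2\le\zeta^2+2h_n^2+o(1)$.
\end{lemma}

\begin{proof}
Let $\chi_n(t)$ be the $\Phi(t)$-quantile of $\|Z\|$, where $Z\sim\cN(0,I_n)$.
Since $\|Z\|-\sqrt n$ converges in law to $\cN(0,1/2)$,
\[
\chi_n(t)=\sqrt n+t/\sqrt2+o(1)\qquad\text{uniformly for bounded }t .
\]
The map $\Psi(\xi,t)=\chi_n(t)\xi/\|\xi\|$ sends the standard Gaussian measure on $\R^{n+1}$ to the one on $\R^n$.

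Let $p=\liminf\gamma_1(B_n)$, and pick $\ve>0$ with $\Phi^{-1}(1/2-\ve)+\Phi^{-1}(p-\ve)>-\zeta$.
Choose $J$ so that $\Omega=\{(\xi,t):|t|\le J,\ |\|\xi\|-\sqrt n|\le J\}$ has measure at least $1-\ve/2$ for large $n$.
The sets $\Omega\cap\{\Psi\in B_n\}$ and $\Omega\cap\{\rho_n\Psi\in G_n\}$ eventually have measures at least $p-\ve$ and $1/2-\ve$.
By \eqref{eq:iso} in $\R^{n+1}$, they contain points $(\xi,t)$ and $(\xi',t')$, respectively, with
\[
\|\xi-\xi'\|^2+(t-t')^2\le\zeta^2 .
\]
Let $\omega=\xi/\|\xi\|$ and $\omega'=\xi'/\|\xi'\|$.
For $a,b\ge0$ we have $\|a\omega-b\omega'\|^2=(a-b)^2+ab\|\omega-\omega'\|^2$.
In particular, $\|\omega-\omega'\|^2\le\|\xi-\xi'\|^2/(\|\xi\|\|\xi'\|)$.
Therefore
\begin{align*}
\dist(G_n,B_n)^2
&\le(\chi_n(t)-\rho_n\chi_n(t'))^2+\frac{\rho_n\chi_n(t)\chi_n(t')}{\|\xi\|\|\xi'\|}\,\|\xi-\xi'\|^2\\
&=\Big(h_n+\frac{t-t'}{\sqrt2}\Big)^2+\|\xi-\xi'\|^2+o(1)\\
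&\le2h_n^2+(t-t')^2+\|\xi-\xi'\|^2+o(1).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Completing the proof of Theorem~\ref{thm:main}(a)]
Translating the argument of $F$, assume $\mu=0$.
Let $t=2K/n\to0$ and $\rho^2=1-t$.
Then $nt^2\le2z_n^2$ and $h_n=(1-\rho)\sqrt n=K/\sqrt n+o(1)$.
Since $\rho^2+s^2=1+\tau^2$, the variable $F(Y'+sW)$ has the law of $T$ when $Y'\sim\gamma_\rho$.

\emph{Tightness.}
If the responses had law $\gamma_\rho$, a union bound would give $\P\{\Ub>q_\mu(1-e^{-K})\}\le Re^{-K}\le2/K$.
By Lemma~\ref{lem:variance}, this probability is at most $e^{z_n^2}\sqrt{2/K}$ under $\gamma_1$.

\emph{Coverage.}
Let $u(y)=\P\{F(y+sW)\ge m_\mu\}$, so that $\int u\dd\gamma_\rho\ge1/2$.
Define
\[
G=\{u\ge1/K\},\qquad B=\{u\le K^2e^{-K}\}.
\]
Then $\gamma_\rho(G)\ge1/2-1/K$, and
\[
\P\{\Ub<m_\mu\}=\int(1-u)^R\dd\gamma_1\le\gamma_1(B)+e^{-K}.
\]
By Lemma~\ref{lem:harnack}, for large $n$,
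\begin{equation}
\label{eq:far}
\dist(G,B)^2\ge s^2\big(\sqrt{2K-4\ln K}-\sqrt{2\ln K}\big)^2=2Ks^2-o(1)=z_n^2+2h_n^2-o(1).
\end{equation}
Suppose that the claim fails.
Then, along a subsequence and for some choice of algorithms, $z_n\to z$ and $\liminf\gamma_1(B)>\Phi(-z)$.
If $z>0$, Lemma~\ref{lem:two} applies with some $\zeta\in(0,z)$ and contradicts \eqref{eq:far}.
If $z=0$, then $nt^2\to0$, so the total variation distance between $\gamma_1$ and $\gamma_\rho$ tends to zero by Lemma~\ref{lem:variance}.
As $B$ and $G$ are disjoint, $\gamma_1(B)\le1/2+o(1)$, which is again a contradiction.
\end{proof}

\appendix
\section{Additional related work}

\textbf{\emph{Limits of assumption-free inference about algorithms.}}
The closest hardness results are those of \citet{kim2023} and \citet{luo2024a,luo2024b}.
They bound the power of black-box tests for the stability or the risk of an algorithm under i.i.d.\ sampling, and nearly match these bounds by sample splitting.
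Such arguments change the algorithm on inputs that the test is unlikely to try, so they do not apply to an analyst who can inspect it.
In Theorem~\ref{thm:main}(b) there is one fixed, known algorithm, and only the mean of a Gaussian vector is unknown.

\textbf{\emph{Honest confidence sets.}}
\citet{low1997} and \citet{cai2004} describe the limits of adaptation for linear functionals of the regression function.
Our target is the centre of the algorithm's own distribution, for which linear algorithms pose no difficulty.
A factor $n^{1/4}$ also appears in the radius of the confidence balls of \citet{li1989}.
That result concerns the whole vector $\mu$, while ours is a multiplicative loss for one scalar prediction.
Both reflect the fluctuation of $\|Z\|^2$ on the scale $\sqrt n$.

\textbf{\emph{Refitting and added noise.}}
\citet{wainwright2025} bounds the in-sample prediction error of firmly non-expansive least-squares methods by refitting on perturbed responses.
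\citet{oliveira2024} estimate, without bias, the risk of an arbitrary algorithm at a raised noise level, which is the role of our $\tau$.
\citet{hulc} cover a median by the range of independent estimates.
The replicates in \eqref{eq:boot} are instead almost perfectly correlated.
That randomization stabilizes arbitrary algorithms is known from randomized smoothing \citep{cohen2019}, where a version of Lemma~\ref{lem:harnack} is central, and from work on ensembling \citep{soloff2024,barber2026}.

\textbf{\emph{Sources of the construction.}}
Random constellations for the Gaussian channel without a power constraint go back to \citet{poltyrev1994}.
The constant $\nu=1/2$ is the dispersion of that channel \citep{ingber2013}.
The equivalence between weight decay in \eqref{eq:net} and the Lasso is well known \citep{hoff2017}.
The soft thresholding example uses a classical truncated likelihood ratio calculation \citep{ingster2003}.

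\section{Details from Section~\ref{sec:results}}
\label{app:details}

\subsection{Proof of Corollary~\ref{cor:critical}}
Since $\tau_n\to0$, we have $c_n\to\infty$.
First take $K=(1+\ve)^2c_n^2/2$.
Then $(1+\ve)z\le z_n\le(1+\ve)^2z$, and $q_\mu(1-e^{-K})\le m_\mu+v_\mu\sqrt{2K}$.
Theorem~\ref{thm:main}(a) shows that $(1+\ve)c_n$ is attainable.

Next take $K=(1-\ve/2)^2c_n^2/2$, so that $z_n\le(1-\ve/2)z$, and use the algorithm of Theorem~\ref{thm:hard}(ii).
On $\cS_0$ we have $T\in[0,1]$ and $\P_\mu\{T>0\}\le e^{-K}$, hence $m_\mu=0$ and $v_\mu\le(2K)^{-1/2}$.
If $(1-\ve)c_n$ were attainable, then $\inf_{\cS_0}\P_\mu\{U<1\}\to1$.
By \eqref{eq:confuse}, the probability of missing the median would be at least $\Phi(-(1-\ve/2)z)-o(1)>\delta$ somewhere on $\cS_1$.
\qed

\subsection{The weighted norm and the expected prediction}
Let $F$ be as in Theorem~\ref{thm:hard}(ii).
For $\theta\in\R^n$, define $f(x_i;\theta)=\theta_i$ and $f(x;\theta)=F((1+n\lambda)\theta)$.
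The objective is strongly convex, $\hat\theta=y/(1+n\lambda)$, and $M=n(1+n\lambda)^{-2}I$.
So the prediction is $F(y)$ and the squared weighted norm is $n\|\nabla F(y)\|^2$.
Since $F\ge0$, its gradient vanishes wherever $F$ does.
This gives the first two claims of \eqref{eq:wn} on all of $\cS_0$.

On $\cS_1$ we have $\E_\mu T>1/2$, so a valid bound has $\P_\mu\{U\le1/2\}\le\delta$ there.
By \eqref{eq:confuse},
\begin{equation}
\label{eq:meanlb}
\inf_{\mu\in\cS_0}\P_\mu\{U\le1/2\}\le\delta/\Phi(-z_n)+o(1).
\end{equation}
For $z_n=1$ this gives the last claim of \eqref{eq:wn}.

We now check the optimality claim after Theorem~\ref{thm:mean}.
Take $K=c_n^2/8$, so that $z_n\le z/2$.
On $\cS_0$ put $p=\E_\mu T\le e^{-K}$.
For $\alpha>0$,
\[
\ln\E_\mu e^{\alpha(T-p)}\le\min\{p\,\alpha^2e^\alpha/2,\ \alpha\}\le2\alpha^2/K,
\]
where the first term is used for $\alpha\le K/2$ and the second otherwise.
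So $v=2/\sqrt K$ is admissible, and $p+vc_n/15<1/2$ for large $n$.
A bound with the factor $c_n/15$ would make the left-hand side of \eqref{eq:meanlb} at least $1-\delta$.
This is impossible, because $(1-\delta)\Phi(-z/2)/\Phi(-z)$ increases with $z$ and exceeds one at $\delta=1/4$.

\subsection{Soft thresholding}
Let $b_0=\sqrt{2\ln n}$ and $b=b_0+2\ve$.
By the optimality conditions in the proof of Lemma~\ref{lem:net}, $F(y)=\sum_j\sign(y_j)(|y_j|-b_0-\ve)_+$.
A union bound gives $\P_0\{T\ne0\}\le e^{-\ve b_0}$.
At $\mu=be_j$ we have $\P_\mu\{T\ge\ve/2\}\ge\Phi(\ve/2)-o(1)>1/2$.

The likelihood ratio of $\frac1n\sum_j\P_{be_j}$ with respect to $\P_0$ is at least
$S=\frac1n\sum_je^{bY_j-b^2/2}\ind\{Y_j\le b_0\}$.
Under $\P_0$,
\[
\E S=\Phi(-2\ve),\qquad\Var S\le n^{-1}e^{b^2}\Phi(b_0-2b)\le1/b_0\to0 .
\]
Hence $\max_j\P_{be_j}\{U\le0\}\ge\Phi(-2\ve)\,\P_0\{U\le0\}-o(1)$.
For $K\le\ve b_0$, a $(K,\beta)$-tight bound therefore has coverage at most $\Phi(2\ve)+\beta+o(1)$.

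\subsection{Other noise distributions}
Let $g$ be the joint density of the noise vector $Z$, and let $h=\E\ln g(Z)$.
By the central limit theorem there is $\ve_n\to0$ such that $D=\{\ln g\ge h-\ve_n\sqrt n\}$ has $\P\{Z\in D\}>1/2$ for large $n$.
Its volume satisfies $0<\omega\le e^{-h+\ve_n\sqrt n}$.
Apply Lemma~\ref{lem:cover} with $k=n$, $V=0$, $Z'=Z$ and $\tilde g=g\ind\{g\le(K^3e^K\omega)^{-1}\}$.
Then
\[
\pi\ge\P\{\ln g(Z)\le h-\ve_n\sqrt n-K-3\ln K\}=\Phi(-K/\sqrt{n\nu})+o(1).
\]
Let $F=\ind_{\cC+D}$.
Its $(1-e^{-K})$-quantile is zero for $\mu\in\cS$, and its median is one for $\mu\in\cC$.
The lemma with $\psi(y)=\P\{U<1\mid Y=y\}$ gives the claim.

\section{Other omitted proofs}
\label{app:mean}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Assume $\sigma=1$ and $\mu=0$.
Let $t=\min\{1/4,\sqrt{\ell/n}\}$ and $\rho^2=1-t$.
As before, $F(Y'+sW)$ has the law of $T$ when $Y'\sim\gamma_\rho$.
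Since $nt^2\le\ell$, by Lemma~\ref{lem:variance} it suffices to bound each failure probability by $e^{-3\ell}$ under $\gamma_\rho$.
Write
\[
\Lambda_\alpha(y)=\ln\E e^{\alpha F(y+sW)},\qquad\bar F(y)=\E F(y+sW).
\]
The second function is defined on the set $\Omega$ where $\E|F(y+sW)|<\infty$, which has full measure.

\emph{Coverage.}
The Kullback--Leibler divergence between $\cN(y',s^2I)$ and $\cN(y,s^2I)$ is $\|y-y'\|^2/(2s^2)$.
The variational formula for this divergence \citep[Section~4.9]{boucheron2013} gives, for all $y\in\R^n$, $y'\in\Omega$ and $\alpha>0$,
\begin{equation}
\label{eq:dv}
\alpha\bar F(y')\le\Lambda_\alpha(y)+\frac{\|y-y'\|^2}{2s^2}.
\end{equation}
For $p\in(0,1)$ let $\bar q(p)$ be the $p$-quantile of $\bar F$ under $\gamma_\rho$, so that $\int_0^1\bar q(p)\dd p=\E T$.
Define
\[
G_p=\{y'\in\Omega:\bar F(y')\ge\bar q(p)\},\qquad
\Delta(y)=\Big(\int_0^1\dist(y,G_p)^2\dd p\Big)^{1/2}.
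\]
Take the infimum over $y'\in G_p$ in \eqref{eq:dv} and integrate over $p$.
This yields
\[
\alpha\E T\le\Lambda_\alpha(y)+\frac{\Delta(y)^2}{2s^2}\qquad\text{for all }y\text{ and all }\alpha>0 .
\]
So $U\ge\E T$ whenever $\Delta(Y)\le1+\sqrt{6\ell}$.

Since $\gamma_\rho(G_p)\ge1-p$ and $\rho\le1$, inequality \eqref{eq:iso} gives $\gamma_\rho\{\dist(\cdot,G_p)>r\}\le\Phi(\Phi^{-1}(p)-r)$ for $r\ge0$.
With independent standard normal $N$ and $N'$, it follows that
\[
\int\Delta^2\dd\gamma_\rho\le\E(N+N')_+^2=1 .
\]
By Minkowski's inequality, $\Delta$ is $1$-Lipschitz.
A $1$-Lipschitz function exceeds its $\gamma_\rho$-mean by $r$ with probability at most $e^{-r^2/2}$ \citep[Theorem~5.6]{boucheron2013}.
Hence $\gamma_\rho\{\Delta>1+\sqrt{6\ell}\}\le e^{-3\ell}$.

\emph{Width.}
Fix $\alpha=\sqrt{2\kappa+6\ell}/v$.
We have $\int e^{\Lambda_\alpha}\dd\gamma_\rho=\E e^{\alpha T}\le e^{\alpha\E T+\alpha^2v^2/2}$.
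By Markov's inequality, outside a set of $\gamma_\rho$-measure $e^{-3\ell}$,
\[
U\le\E T+\frac{\alpha v^2}2+\frac{\kappa+3\ell}{\alpha}=\E T+v\sqrt{2\kappa+6\ell}.\qedhere
\]
\end{proof}

\end{document}
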